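# A Short Proof That Autoencoders Are Asymptotically Critical Around the Dictionary

Claude

*Autonomous unpublished manuscript*

## Abstract

The result titled "The Main Theorem" in Mukherjee's *A Study of the Mathematics of Deep Learning* concerns a weight-tied ReLU autoencoder on sparse coding data. It states that the expected gradient of the squared loss is asymptotically negligible throughout a neighborhood of the generating dictionary. The known proof expands a proxy gradient into moments and estimates it term by term. We give a one-page proof whose only outside ingredient is Hoeffding's inequality. Unless the code has unusually large $\ell_1$ norm, the net nearly reconstructs its input, and so the gradient is already small before it is averaged. The proof yields an explicit rate, allows the norm and a supremum over the neighborhood inside the expectation, and uses fewer hypotheses. We also show that the source's assumption of "uncorrelated" coordinates has to be read as independence, as it is in the original proof.

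## 1 Introduction

In sparse coding one observes vectors $y=Ax$, where $A\in\mathbb R^{n\times h}$ is an unknown incoherent dictionary and $x$ is a random sparse vector. To explain why training an autoencoder might recover $A$, a natural first step is to show that its loss is nearly stationary there. Rangamani et al. (2017) established this for nonnegative codes with at most $h^p$ nonzero entries. Their result is Theorem 4.3.2, headed "The Main Theorem", of Mukherjee (2021). It is the subject of this paper, and we do not treat the other chapters of that thesis.

The original argument begins with a support recovery theorem for the hidden layer, which is used to replace the gradient by a proxy. The mean of the proxy is written as $\alpha_iW_i-\beta_iA_i+e_i$, an expression with twenty-one terms. A long appendix estimates these using the joint inclusion probabilities of up to four indices. The theorem follows because the leading parts of $\alpha_i$ and $\beta_i$ cancel.

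**We show that this cancellation already occurs in each typical sample, so that no expansion is needed.** The gradient is a linear function of the reconstruction error, and a single inequality on $\|x\|_1$ forces that error to be small for every weight matrix in the neighborhood.

### 1.1 Comparison with earlier work

We know of no proof of the theorem other than the original one. The closest later work is by Nguyen, Wong and Hegde (2019), who prove that normalized gradient descent converges to a neighborhood of the dictionary under different assumptions. They also compute the mean of a proxy gradient. Their result needs the direction of that mean, whereas the theorem here concerns only its size.

Our tools are standard. The coordinatewise estimate in Lemma 4.1 is the usual analysis of soft thresholding under incoherence, as in Papyan, Romano and Elad (2016, Lemma 9). Arpit et al. (2016) give related recovery bounds for ReLU encoders. Inequality (6) is the textbook passage from coherence to restricted isometry (Foucart and Rauhut, 2013). That a small loss forces a small gradient is familiar from the study of smooth losses (Srebro, Sridharan and Tewari, 2010). The gradient formula, the choice of bias and the use of a Hoeffding bound come from the source. Our contribution is to observe that these tools, applied before taking expectations, give the whole theorem.

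## 2 The autoencoder and the generative model

We write $A,x$ for the source's $A^*,x^*$. Unmarked norms are Euclidean.

**The dictionary and the code.** The columns $A_1,\dots,A_h\in\mathbb R^n$ of $A$ are unit vectors with $|\langle A_j,A_l\rangle|\le h^{-\xi}$ for $j\ne l$. Let $k=h^p$ with $0<p<1$. A random set $S\subseteq\{1,\dots,h\}$ of size at most $k$ is drawn so that every index is equally likely to belong to it. Hence

$$\mathbb P[i\in S]=\mathbb E|S|/h\le k/h. \tag{1}$$

Given $S$, the code $x$ vanishes outside $S$. Its coordinates in $S$ are independent, lie in $[a,b]\subset[0,\infty)$, and have mean $m_1>0$ and second moment $m_2$. These four parameters may depend on $h$, and they satisfy $a\le m_1$ and $m_1^2\le m_2$. The observed signal is $y=Ax$.

*Remark.* The source introduces the coordinates in $S$ as pairwise uncorrelated, but its proof treats them as independent. It factorizes their moment generating function in Section 4.4 and calls them i.i.d. in Section 4.5.1. We adopt independence, as do Nguyen, Wong and Hegde (2019). Proposition 3.3 shows that the theorem is false under the weaker reading.

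**The net.** Let $\mathcal B$ be the set of matrices $W\in\mathbb R^{h\times n}$ whose rows satisfy $\|W_j-A_j\|\le\delta$ for all $j$. Every gate has the bias $\epsilon$ prescribed in the source:

$$\eta=\delta+h^{-\xi},\qquad \epsilon=2m_1k\eta .$$

The hidden layer, the reconstruction error and the loss are

$$r_j=\max\{0,\langle W_j,y\rangle-\epsilon\},\qquad f=W^\top r-y,\qquad L=\tfrac12\|f\|^2 .$$

Let $\theta_i$ be the indicator of $\langle W_i,y\rangle\ge\epsilon$. The chain rule, with the source's convention at the kink of the ReLU, gives

$$g_i:=\frac{\partial L}{\partial W_i}=\theta_i\big(r_if+\langle W_i,f\rangle\,y\big). \tag{2}$$

## 3 Main Results

### 3.1 Asymptotic criticality

**Theorem 3.1 (The Main Theorem of Mukherjee, 2021).** Fix $p,\nu,\xi>0$ with $p+\nu^2<\xi$ and $p<\min\{\frac12,\nu^2\}$. Suppose that $\delta=O(h^{-p-\nu^2})$, that $a=\Omega(bh^{-\nu^2})$, and that $\exp\big(\frac{h^pm_1^2}{2(b-a)^2}\big)$ grows faster than every polynomial in $h$. Then for every $W\in\mathcal B$ and every $i$,

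$$\left\|\mathbb E\left[\frac{\partial L}{\partial W_i}\right]\right\|=o\left(\frac{\max\{m_1^2,m_2\}}{h^{1-p}}\right).$$

We obtain this from a stronger, non-asymptotic statement. When $a=b$, a quotient with denominator $(b-a)^2$ is read as $+\infty$.

**Theorem 3.2 (A uniform bound on the gradient).** If $k\eta\le1$, then for every $i$,

$$\mathbb E\left[\sup_{W\in\mathcal B}\left\|\frac{\partial L}{\partial W_i}\right\|\right]\le\frac{46\,m_2k^3\eta}{h}+20\,hk^2b^2\exp\left(-\frac{2km_1^2}{(b-a)^2}\right). \tag{3}$$

### 3.2 The role of independence

**Proposition 3.3.** Theorem 3.1 fails if the coordinates in $S$ are only assumed to be pairwise independent. It fails even when $A$ is overcomplete, $W=A^\top$, $S$ is a uniformly random $k$-set, and $a,b,m_1,m_2$ are constants.

**Roadmap.** Section 4 proves a deterministic bound on the reconstruction error. Section 5 derives both theorems from it. Proposition 3.3 is not used in these proofs and is established in Appendix A.

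## 4 A Code of Small $\ell_1$ Norm Is Nearly Reconstructed

**Lemma 4.1.** Suppose $k\eta\le1$. Let $x\ge0$ be supported in a set $S$ of size at most $k$, and suppose $\|x\|_1<2m_1k$. Then for every $W\in\mathcal B$,

$$\theta_j=0\ \text{ for all } j\notin S,\qquad \|y\|\le\sqrt2\,\|x\|,\qquad \|f\|\le4\sqrt k\,\epsilon .$$

*Proof.* Every entry of $WA-I=(W-A^\top)A+(A^\top A-I)$ has absolute value at most $\eta$. Therefore $|\langle W_j,y\rangle-x_j|\le\eta\|x\|_1<\epsilon$ for all $j$, that is,

$$x_j-2\epsilon<\langle W_j,y\rangle-\epsilon<x_j . \tag{4}$$

For $j\notin S$ this gives $\theta_j=r_j=0$. Since $x\ge 0$, it also gives

$$0\le x_j-r_j\le2\epsilon\quad\text{for all } j. \tag{5}$$

Any vector $v$ supported in $S$ satisfies

$$\|Av\|^2\le\|v\|^2+h^{-\xi}\|v\|_1^2\le(1+k\eta)\|v\|^2\le2\|v\|^2. \tag{6}$$

Taking $v=x$ gives the bound on $\|y\|$. Next write

$$f=(W^\top-A)\,r+A(r-x). \tag{7}$$

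By (5), the first term has norm at most $\delta\|r\|_1\le\eta\|x\|_1<\epsilon$. By (5) and (6), the second has norm at most $\sqrt2\cdot2\epsilon\sqrt k$. Since $k\ge 1$ and $1+2\sqrt2<4$, the lemma follows. $\square$

## 5 A Small Error Gives a Small Gradient (Proofs of Theorems 3.1 and 3.2)

We use Hoeffding's inequality (Hoeffding, 1963, Theorem 2) in the following form. If $X$ is a sum of at most $k$ independent random variables with values in $[a,b]$, and $t>0$, then $\mathbb P[X\ge\mathbb EX+t]\le\exp\big(-\frac{2t^2}{k(b-a)^2}\big)$.

*Proof of Theorem 3.2.* Let $W\in\mathcal B$. Since $\delta\le1$, we have $\|W_j\|\le2$ and $0\le r_j\le2\|y\|$ for all $j$. So (2) gives

$$\|g_i\|\le4\,\theta_i\,\|y\|\,\|f\|. \tag{8}$$

We split the expectation in (3) according to the size of $\|x\|_1$. In each case our bound on $\|g_i\|$ does not depend on $W$.

**Case 1: $\|x\|_1<2m_1k$.** By Lemma 4.1 and (8),

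$$\|g_i\|\le16\sqrt{2k}\,\epsilon\,\|x\|\,\mathbf 1_{i\in S}.$$

By Jensen's inequality, $\mathbb E\big[\|x\|\,\big|\,S\big]\le\sqrt{km_2}$. Using (1), this case contributes at most

$$16\sqrt{2k}\,\epsilon\cdot\sqrt{km_2}\cdot\frac kh=\frac{32\sqrt2\,m_1\sqrt{m_2}\,k^3\eta}{h}\le\frac{46\,m_2k^3\eta}{h}.$$

**Case 2: $\|x\|_1\ge2m_1k$.** Given $S$, the sum $\|x\|_1=\sum_{j\in S}x_j$ has mean at most $m_1k$. By Hoeffding's inequality with $t=m_1k$, this case has probability at most $\exp\big(-2km_1^2/(b-a)^2\big)$. For every code we have

$$\|y\|\le kb\qquad\text{and}\qquad\|f\|\le\sum_jr_j\|W_j\|+\|y\|\le5h\|y\|,$$

so (8) gives $\|g_i\|\le20hk^2b^2$. This case therefore contributes at most the second term of (3). $\square$

*Proof of Theorem 3.1.* The hypotheses give $k^2\eta=O(h^{p-\nu^2})=o(1)$. Hence Theorem 3.2 applies for large $h$, and the first term of (3) is $O(m_2h^{p-1}\cdot h^{p-\nu^2})$.

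The growth hypothesis forces $km_1^2/(b-a)^2\to\infty$. Thus $b\le a+\sqrt k\,m_1\le2\sqrt k\,m_1$ for large $h$, and the second term of (3) is at most $80hk^3m_2\exp\big(-2km_1^2/(b-a)^2\big)$. By the same hypothesis this is $O(m_2h^{-C})$ for every constant $C$. Therefore

$$\|\mathbb E g_i\|\le\mathbb E\|g_i\|=O\left(\frac{m_2}{h^{1-p}}\cdot h^{p-\nu^2}\right)=o\left(\frac{m_2}{h^{1-p}}\right).\qquad\square$$

### 5.1 Further consequences of the proof

**Unused hypotheses.** We did not use $p<\frac12$ or $a=\Omega(bh^{-\nu^2})$. We also did not use the source's assumption that $\mathbb P[i,j\in S]$ is the same for all pairs.

**A wider range of sparsity.** In Case 1, (5) and (7) give

$$|\langle W_i,f\rangle|\le2\epsilon+|r_i-x_i|+\eta\|r-x\|_1\le6\epsilon .$$

Substituting this and $r_i\le x_i$ into (2) gives $\|g_i\|\le\epsilon\,(4\sqrt k\,x_i+6\sqrt2\,\|x\|)\mathbf 1_{i\in S}$. The first term of (3) then improves to $25m_2k^{5/2}\eta/h$. So Theorem 3.1 holds with $p<\min\{\frac12,\nu^2\}$ relaxed to $p<2\nu^2$.

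**Finite samples.** By the triangle inequality, (3) remains true when $L$ is replaced by its average over any number of samples from the model.

**Support recovery.** Suppose $k\eta\le 1$ and $a\ge2\epsilon$. Then (4) shows that in Case 1 the support of $r$ is exactly $S$. This holds for all $W\in\mathcal B$ simultaneously, with probability at least $1-\exp\big(-2km_1^2/(b-a)^2\big)$.

## 6 Conclusion

Asymptotic criticality around the dictionary comes from two facts about a typical sample. Gate $i$ is inactive unless $i\in S$, which supplies the factor $h^{p-1}$. The reconstruction error is $O(\sqrt k\,\epsilon)$, which supplies the further decay. The argument does not determine the direction of the expected gradient. It would be interesting to know whether convergence results for gradient descent, which need that direction, can be shortened in a similar way.

## Appendix A: Pairwise Independence Is Not Enough (Proof of Proposition 3.3)

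Let $k\ge32$ be a power of $2$ and set

$$h=k^{16},\qquad p=\tfrac1{16},\qquad\nu^2=\tfrac18,\qquad\xi=\tfrac14,\qquad\delta=0 .$$

Then $W=A^\top$ and $\eta=h^{-\xi}=k^{-4}$.

**The dictionary.** Let $d=h/2$ and let $H$ be the Sylvester–Hadamard matrix of order $d$. The columns $B_1,\dots,B_h$ of $[\,I_d,\ H/\sqrt d\,]$ are unit vectors, and $|\langle B_j,B_l\rangle|\le d^{-1/2}\le\eta/4$ for $j\ne l$. Define the unit vectors

$$A_j=\big(\sqrt{1-\eta/2}\;B_j,\ \sqrt{\eta/2}\big)\in\mathbb R^{d+1}.$$

This dictionary is overcomplete, and $\eta/4\le\langle A_j,A_l\rangle\le\eta$ for $j\ne l$.

**The code.** We use the standard finite field construction of pairwise independent variables (see Joffe, 1974). Fix $T\subset\mathbb F_k$ with $|T|=k/32$. Draw $S$ uniformly among the $k$-sets, and label its elements by $\mathbb F_k$ in a fixed way. Independently, draw $(u,v)$ uniformly from $\mathbb F_k^2$. Set the coordinate labelled $t$ to $33$ if $ut+v\in T$, and to $1$ otherwise.

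For $t\ne t'$ the pair $(ut+v,\,ut'+v)$ is uniform on $\mathbb F_k^2$, so these coordinates are pairwise independent given $S$. We have $a=1$, $b=33$, $m_1=2$, $m_2=35$ and $\epsilon=4k\eta$. Every hypothesis of Theorem 3.1 holds except mutual independence.

**The gradient.** By (2),

$$Z:=\langle A_i,g_i\rangle=\theta_i\big(r_i+\langle A_i,y\rangle\big)\Big(\sum_jr_j\langle A_i,A_j\rangle-\langle A_i,y\rangle\Big).$$

All inner products between columns are positive, and $0\le r_i\le\langle A_i,y\rangle\le33k$. Hence $Z\ge-2(33k)^2$ always.

The event $\{u=0,\ v\in T\}$ has probability $1/(32k)$, and on it every coordinate in $S$ equals $33$. Then $\langle A_j,y\rangle\ge8k\eta$ and $r_j\ge4k\eta$ for all $h$ gates, so

$$Z\ge12k\eta\,(hk\eta^2-33k)=12k^{-2}(k^8-33).$$

Consequently

$$\|\mathbb E g_i\|\ge\mathbb EZ\ge\tfrac38k^{-3}(k^8-33)-2(33k)^2 .$$

This tends to infinity with $k$, whereas the bound asserted in Theorem 3.1 tends to zero. $\square$
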